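# A short proof of two global implicit function theorems for set-valued inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Uderzo's theorems on continuous solutions of set-valued inclusions with a parameter in a paracompact space, with and without constraints. Both are proved from one observation: a Caristi-type condition that holds for each value of the parameter passes to a supremum functional on a space of continuous mappings. The elementary lemma that solves each single problem therefore also produces a continuous solution. No selection theorem and no analysis of the solution mapping are needed. The proximinality assumption of the constrained theorem is removed along the way.

**Keywords.** Set-valued inclusion, Caristi-type condition, implicit function, partition of unity, continuous selection.

## 1. Introduction

Let $P$ be a topological space of parameters, let $\mathbb X$ and $\mathbb Y$ be real normed spaces, and let $C\subset\mathbb Y$ be a closed convex cone. A mapping $\mathcal F:P\times\mathbb X\rightrightarrows\mathbb Y$ defines the family of set-valued inclusions

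$$\text{find } x\in\mathbb X:\qquad \mathcal F(p,x)\subseteq C. \tag{SVI$_p$}$$

Problems of this form express robust feasibility for uncertain cone constraints [2] and ideal efficiency in vector optimization [12]. If the unknown is confined to the values of a mapping $\mathcal R:P\rightrightarrows\mathbb X$, one obtains the constrained family

$$\text{find } x\in\mathcal R(p):\qquad \mathcal F(p,x)\subseteq C. \tag{CSVI$_p$}$$

Uderzo studied the solvability of such problems in [10] and their local stability in [11]. In [13, Theorems 3.4 and 3.8] he gave conditions under which each family has a solution that depends continuously on $p$ over all of $P$. His proofs are the only earlier ones known to me; the sequel [14] quotes the first theorem without reproving it.

Those proofs derive an error bound from Ekeland's principle and from lemmas of [10]. They then show that the solution mapping is lower semicontinuous with closed convex values, and conclude by Michael's selection theorem [8]. Thus they rest on two theorems, each with its own limiting construction. The constrained case also uses nearest points and Menger's theorem on metric segments.

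The proof below has only one limiting construction, Lemma 2.1, which is proved in full. It is applied first in $\mathbb X$ and then in a space of continuous mappings from $P$ to $\mathbb X$. The solution mapping is never examined. Apart from elementary facts about complete metric spaces, the only result quoted is the existence of partitions of unity. Michael's theorem comes out as a special case (Example 4.2).

The individual tools are known:

- Lemma 2.1 is Takahashi's form of Ekeland's principle (see [9]), with the usual nested-set proof [4].
- Lemma 2.4 is the averaging argument of Michael [8] and Browder [3]. It is close to Georgiev's lemma on continuous $\varepsilon$-minimizers [7]. Georgiev has also deduced Michael's theorem from parametric variational principles [6].
- The merit functions, and the link between $C$-increase and descent, are Uderzo's [10, 13, 14].
- I recall the use of a variational principle on a space of continuous mappings from the work of Arutyunov, Izmailov and Zhukovskiy on equations (see [1]), and I claim no priority for that device.

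The contribution of this note is the way these tools are combined in Proposition 3.1, and the resulting proofs of the two theorems.

Section 2 contains the definitions and three lemmas. Section 3 proves the two theorems. Section 4 records some consequences, which play no part in the proofs.

The notation follows [13]. For nonempty subsets $A,A'$ of a normed space and $r\ge0$, put

$$\mathrm B[A;r]=\{y:\operatorname{dist}(y,A)\le r\},\qquad \operatorname{exc}(A;A')=\sup_{a\in A}\operatorname{dist}(a,A').$$

Lower and upper semicontinuity are abbreviated as l.s.c. and u.s.c.

## 2. Preliminaries

The following assumptions are in force throughout:

- $(\mathfrak A_0)$ $\mathbb X$ is a Banach space;
- $(\mathfrak A_1)$ $\mathcal F$ has nonempty values;
- $(\mathfrak A_2)$ $C$ is a nonempty closed convex cone.

Let $(M,d)$ be a metric space and let $\kappa>0$. The Caristi-type condition for a function $f:M\to[0,+\infty]$ will be used in the following strict form:

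$$0<f(x)<+\infty\quad\Longrightarrow\quad\exists u\in M:\ \ f(u)+\kappa\, d(u,x)<f(x). \tag{$\mathfrak C_\kappa$}$$

**Lemma 2.1.** *Let $M$ be complete, and let $f:M\to[0,+\infty]$ be l.s.c. and satisfy $(\mathfrak C_\kappa)$. If $f(x_0)<+\infty$, there is $z\in M$ with $f(z)=0$ and $\kappa\, d(z,x_0)\le f(x_0)$.*

*Proof.* The set $T(x)=\{u: f(u)+\kappa d(u,x)\le f(x)\}$ is closed and contains $x$. By the triangle inequality, $u\in T(x)$ implies $T(u)\subseteq T(x)$. Choose successively $x_{n+1}\in T(x_n)$ with $f(x_{n+1})\le\inf_{T(x_n)}f+2^{-n}$. Every $u\in T(x_{n+1})$ then satisfies

$$\kappa\, d(u,x_{n+1})\le f(x_{n+1})-f(u)\le 2^{-n}.$$

Hence the nested closed sets $T(x_n)$ have exactly one common point $z$, and $T(z)=\{z\}$. Since $f(z)$ is finite, $(\mathfrak C_\kappa)$ forces $f(z)=0$. The estimate follows from $z\in T(x_0)$. ∎

A set-valued mapping $\mathcal G$ is called:

- *l.s.c.*, if $\{x:\mathcal G(x)\cap O\neq\varnothing\}$ is open for every open set $O$;
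- *Hausdorff $C$-u.s.c.*, if for all $p_0$ and $\varepsilon>0$ one has $\mathcal G(p)\subseteq \mathrm B[\mathcal G(p_0)+C;\varepsilon]$ for all $p$ near $p_0$;
- *$C$-concave*, if $\mathcal G(tx_1+(1-t)x_2)\subseteq t\mathcal G(x_1)+(1-t)\mathcal G(x_2)+C$ for all $x_1,x_2$ and $t\in[0,1]$;
- *$\ell$-Lipschitz on a set $D$*, if $\mathcal G(u)\subseteq\mathrm B[\mathcal G(x);\ell\|u-x\|]$ for all $u,x\in D$.

**Definition 2.2 ($C$-increase [10, 13]).** For $\mathcal G:\mathbb X\rightrightarrows\mathbb Y$ and $x\in\mathbb X$, let $\operatorname{inc}(\mathcal G;C;x)$ be the supremum of all $\alpha>1$ with the following property: for every sufficiently small $r>0$ there is $u\in\mathbb X$ such that

$$\|u-x\|\le r\quad\text{and}\quad \mathrm B[\mathcal G(u);\alpha r]\subseteq\mathrm B[\mathcal G(x)+C;r]. \tag{1}$$

If there is no such $\alpha$, put $\operatorname{inc}(\mathcal G;C;x)=1$.

Since $C$ is closed, the solutions of $(\mathrm{SVI}_p)$ are the zeros of the merit function

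$$\nu(p,x)=\operatorname{exc}(\mathcal F(p,x);C).$$

The function $d_C=\operatorname{dist}(\cdot,C)$ is convex and $1$-Lipschitz. Because $C+C\subseteq C$, it also satisfies $d_C(y+c)\le d_C(y)$ for $c\in C$. Consequently,

$$d_C\le\nu(p,x)+r\quad\text{on}\quad\mathrm B[\mathcal F(p,x)+C;r]. \tag{2}$$

**Lemma 2.3.**

*(a) If $\mathcal F(p,\cdot)$ is l.s.c., then $\nu(p,\cdot)$ is l.s.c.*

*(b) If $\mathcal F(p,\cdot)$ is $C$-concave, then $\nu(p,\cdot)$ is convex.*

*(c) If $\mathcal F(\cdot,x)$ is Hausdorff $C$-u.s.c., then $\nu(\cdot,x)$ is u.s.c.*

*(d) If $0<\nu(p,x)<+\infty$ and $0<\kappa<\operatorname{inc}(\mathcal F(p,\cdot);C;x)-1$, then $\nu(p,u)+\kappa\|u-x\|<\nu(p,x)$ for some $u\in\mathbb X$.*

*Proof.* (a) One has $\nu(p,x)>t$ exactly when $\mathcal F(p,x)$ meets the open set $\{d_C>t\}$.

(b) Use $d_C(ty_1+(1-t)y_2+c)\le t\,d_C(y_1)+(1-t)d_C(y_2)$ for $c\in C$.

(c) This is immediate from (2).

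(d) Choose $\alpha>1+\kappa$, then $r>0$ with $\kappa r<\nu(p,x)$, and then $u$, so that (1) holds for $\mathcal F(p,\cdot)$. Let $y\in\mathcal F(p,u)\setminus C$ and $c\in C$. Prolong the segment from $c$ to $y$ to the point

$$w=y+\alpha r\frac{y-c}{\|y-c\|}\in\mathrm B[\mathcal F(p,u);\alpha r].$$

The convexity of $d_C$ on $[c,w]$, followed by (1) and (2), gives

$$\Big(1+\frac{\alpha r}{\|y-c\|}\Big)d_C(y)\le d_C(w)\le\nu(p,x)+r.$$

Taking the supremum over $c\in C$ yields $d_C(y)+\alpha r\le\nu(p,x)+r$. Therefore

$$\nu(p,u)\le\max\{0,\ \nu(p,x)-(\alpha-1)r\}<\nu(p,x)-\kappa r.$$

Since $\|u-x\|\le r$, the claim follows. ∎

As in [8], paracompact spaces are understood to be Hausdorff (see Remark 1). Every open cover of such a space admits a *subordinate partition of unity* [5, Theorem 5.1.9]. This is a family of continuous functions $\theta_i\ge0$ with sum $1$, such that the sets $\{\theta_i>0\}$ form a locally finite family and each lies in a member of the cover.

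**Lemma 2.4.** *Let $P$ be paracompact, and let $\psi:P\times\mathbb X\to[0,+\infty]$ be u.s.c. in $p$ and convex in $x$. Suppose that every $\psi(p,\cdot)$ has a zero. Then for each $\varepsilon>0$ there is a continuous $u:P\to\mathbb X$ with $\psi(p,u(p))<\varepsilon$ for all $p$.*

*Proof.* The open sets $U_x=\{p:\psi(p,x)<\varepsilon\}$, $x\in\mathbb X$, cover $P$. Take a partition of unity with $\{\theta_i>0\}\subseteq U_{x_i}$, and put $u(p)=\sum_i\theta_i(p)x_i$. The sum is locally finite, so $u$ is continuous. Each $u(p)$ is a convex combination of finitely many points at which $\psi(p,\cdot)<\varepsilon$. ∎

## 3. Nonlocal implicit function theorems

Both theorems are instances of one statement about scalar functions, which opens the first subsection.

### 3.1. The unconstrained case

**Proposition 3.1 (Continuous zeros).** *Let $P$ be paracompact, let $\kappa>0$, and let $\varphi:P\times\mathbb X\to[0,+\infty]$. Suppose that:*

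*(i) for every $p$, the function $\varphi(p,\cdot)$ is convex, l.s.c. and finite at some point;*

*(ii) for every $x$, the function $\varphi(\cdot,x)$ is u.s.c.;*

*(iii) for every $p$, the function $\varphi(p,\cdot)$ satisfies $(\mathfrak C_\kappa)$.*

*Then there is a continuous $s:P\to\mathbb X$ with $\varphi(p,s(p))=0$ for all $p\in P$.*

*Proof.* For continuous $s:P\to\mathbb X$ put

$$\Phi(s)=\sup_{p\in P}\varphi(p,s(p)).$$

The task is to find a zero of $\Phi$. By Lemma 2.1 every $\varphi(p,\cdot)$ has a zero, so Lemma 2.4 provides a continuous $s_0$ with $\Phi(s_0)<+\infty$.

Let $M$ be the set of continuous mappings $s$ for which $s-s_0$ is bounded. It is complete for the metric $d(u,s)=\sup_p\|u(p)-s(p)\|$. The functional $\Phi$ is l.s.c. on $M$, being a supremum of l.s.c. functions. By Lemma 2.1, it suffices to show that $\Phi$ satisfies $(\mathfrak C_{\kappa/2})$.

Let $s\in M$ with $0<m:=\Phi(s)<+\infty$, and define

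$$\psi(p,x)=\max\{\varphi(p,x),\ \kappa\|x-s(p)\|-m\}.$$

This function is nonnegative, u.s.c. in $p$ and convex in $x$. Lemma 2.1, applied to $\varphi(p,\cdot)$ with starting point $s(p)$, shows that $\psi(p,\cdot)$ has a zero. Hence, for every $\varepsilon>0$, Lemma 2.4 gives a continuous $u$ with

$$\Phi(u)\le\varepsilon\qquad\text{and}\qquad\kappa\, d(u,s)\le m+\varepsilon. \tag{3}$$

In particular $u\in M$. For $\varepsilon=m/4$ one obtains

$$\Phi(u)+\frac\kappa2\, d(u,s)\le\frac m4+\frac{5m}8<\Phi(s),$$

as required. ∎

With the convention $\inf\varnothing=+\infty$, put

$$\alpha_{\mathcal F,C}=\inf\{\operatorname{inc}(\mathcal F(p,\cdot);C;x):\ p\in P,\ x\in\mathbb X,\ \mathcal F(p,x)\not\subseteq C\}.$$

The next statement is [13, Theorem 3.4].

**Theorem 3.2 (Global implicit function).** *Suppose that:*

*(i) $P$ is paracompact and $\mathbb X$ is a Banach space;*

*(ii) for every $p$ there is $\hat x_p\in\mathbb X$ with $\operatorname{exc}(\mathcal F(p,\hat x_p);C)<+\infty$;*

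*(iii) every $\mathcal F(p,\cdot)$ is l.s.c.;*

*(iv) every $\mathcal F(p,\cdot)$ is $C$-concave;*

*(v) every $\mathcal F(\cdot,x)$ is Hausdorff $C$-u.s.c.;*

*(vi) $\alpha_{\mathcal F,C}>1$.*

*Then there is a continuous $s:P\to\mathbb X$ with $\mathcal F(p,s(p))\subseteq C$ for all $p\in P$. In particular, every problem $(\mathrm{SVI}_p)$ is solvable.*

*Proof.* Fix $0<\kappa<\alpha_{\mathcal F,C}-1$. By (ii) and Lemma 2.3, Proposition 3.1 applies to $\varphi=\nu$. ∎

### 3.2. The constrained case

Here the increase property is required only at feasible points, through the constant

$$\widetilde\alpha=\inf\{\operatorname{inc}(\mathcal F(p,\cdot);C;x):\ p\in P,\ x\in\mathcal R(p),\ \mathcal F(p,x)\not\subseteq C\}.$$

The next statement contains [13, Theorem 3.8], where the sets $\mathcal R(p)$ are also assumed to be proximinal.

**Theorem 3.3 (Constrained global implicit function).** *Suppose that hypotheses (i)–(v) of Theorem 3.2 hold, and that:*

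*(vi′) there is $\ell$ with $0\le\ell<\widetilde\alpha-1$ such that every $\mathcal F(p,\cdot)$ is $\ell$-Lipschitz on $\mathbb X\setminus\mathcal R(p)$;*

*(vii) $\mathcal R$ is l.s.c. and has nonempty closed convex values.*

*Then there is a continuous $s:P\to\mathbb X$ with $s(p)\in\mathcal R(p)$ and $\mathcal F(p,s(p))\subseteq C$ for all $p\in P$.*

*Proof.* Choose $\kappa>0$ with $\ell+3\kappa<\widetilde\alpha-1$, and put

$$\lambda=\ell+2\kappa,\qquad\rho(p,x)=\operatorname{dist}(x,\mathcal R(p)),\qquad\varphi=\nu+\lambda\rho.$$

The zeros of $\varphi(p,\cdot)$ are the solutions of $(\mathrm{CSVI}_p)$. The function $\rho$ is finite, convex and $1$-Lipschitz in $x$. It is u.s.c. in $p$, because $\rho(p,x)<t$ means that $\mathcal R(p)$ meets the open ball with centre $x$ and radius $t$. In view of (ii) and Lemma 2.3, only hypothesis (iii) of Proposition 3.1 remains to be checked. Fix $p$, omit it from the notation, and let $0<\varphi(x)<+\infty$.

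*Case I: $x\in\mathcal R$.* Here $\varphi(x)=\nu(x)$, and $\rho(u)\le\|u-x\|$ for all $u$. Lemma 2.3(d), applied with the constant $\lambda+\kappa<\widetilde\alpha-1$, gives $u$ such that

$$\varphi(u)+\kappa\|u-x\|\le\nu(u)+(\lambda+\kappa)\|u-x\|<\varphi(x).$$

*Case II: $x\notin\mathcal R$.* Since $\rho(x)>0$ and $\lambda>\ell+\kappa$, there is $z\in\mathcal R$ with $(\ell+\kappa)\|z-x\|<\lambda\rho(x)$. The midpoint $u=(x+z)/2$ satisfies

$$(\ell+\kappa)\|u-x\|<\tfrac\lambda2\rho(x)\le(\ell+\kappa)\rho(x).$$

Thus $u\notin\mathcal R$, so (vi′) and (2) give $\nu(u)\le\nu(x)+\ell\|u-x\|$. By convexity, $\rho(u)\le\rho(x)/2$. Hence

$$\varphi(u)+\kappa\|u-x\|\le\nu(x)+(\ell+\kappa)\|u-x\|+\tfrac\lambda2\rho(x)<\varphi(x).$$

So $(\mathfrak C_\kappa)$ holds, and Proposition 3.1 applies. ∎

## 4. Applications to error bounds and continuous selections

The second use of Lemma 2.1 carries a distance estimate. It gives a version for continuous mappings of the pointwise error bound in [13, Proposition 3.1].

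**Corollary 4.1 (Uniform error bound).** *Under the hypotheses of Theorem 3.2, let $1<\alpha<\alpha_{\mathcal F,C}$ and let $s_0:P\to\mathbb X$ be continuous. The continuous solution $s$ can be chosen so that*

$$\sup_{p\in P}\|s(p)-s_0(p)\|\le\frac1{\alpha-1}\,\sup_{p\in P}\operatorname{exc}(\mathcal F(p,s_0(p));C).$$

*Proof.* Assume that the right-hand side is finite. Write $\alpha-1=t\kappa$ with $0<t<1$ and $\kappa<\alpha_{\mathcal F,C}-1$. Run the proof of Proposition 3.1 with $\varphi=\nu$ and the given $s_0$. For small $\varepsilon$, (3) gives

$$\Phi(u)+t\kappa\, d(u,s)\le\varepsilon+t(m+\varepsilon)<m.$$

Thus $\Phi$ satisfies $(\mathfrak C_{\alpha-1})$, and Lemma 2.1 yields the estimate. ∎

**Example 4.2 (Michael's theorem).** Let $\mathcal R:P\rightrightarrows\mathbb X$ be l.s.c. with nonempty closed convex values, and let $\rho$ be as above. Take

$$\mathbb Y=\mathbb R,\qquad C=[0,+\infty),\qquad\mathcal F(p,x)=\{-\rho(p,x)\}.$$

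The solution set of $(\mathrm{SVI}_p)$ is $\mathcal R(p)$. Hypotheses (ii)–(v) of Theorem 3.2 follow from the properties of $\rho$ noted in the proof of Theorem 3.3.

To check (vi), let $x\notin\mathcal R(p)$ and $1<\alpha<2$. Choose $z\in\mathcal R(p)$ with $(\alpha-1)\|z-x\|\le\rho(p,x)$. For $0<r\le\|z-x\|$, let $u$ be the point of $[x,z]$ at distance $r$ from $x$. Convexity gives $\rho(p,u)\le\rho(p,x)-(\alpha-1)r$, which is the inclusion in (1). So $\alpha_{\mathcal F,C}\ge2$.

For paracompact $P$, Theorem 3.2 therefore provides a continuous selection of $\mathcal R$. This is Michael's theorem.

**Remark 1.** The definition of paracompactness recalled in [13] mentions no separation axiom, but the Hausdorff convention is implicit in its appeal to [8]. With no separation axiom the theorem would be false. Let $P=\{0,1,*\}$, where a nonempty set is open exactly when it contains $*$. Put $\mathcal R(0)=\{0\}$, $\mathcal R(1)=\{1\}$ and $\mathcal R(*)=[0,1]$. Every open cover of $P$ is finite and $\mathcal R$ is l.s.c., so Example 4.2 gives data satisfying (ii)–(vi). Yet every continuous real function on $P$ is constant, so there is no continuous solution.
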